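\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\e}{\mathsf e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[The matrix size of complete embeddings]{The matrix size of complete embeddings of finite-dimensional $L_p$-spaces into Schatten classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $1\le q<p\le2$ and let $\M$ be a von Neumann algebra of finite dimension $d$. We prove that, for every $\delta>0$, the operator space $L_p(\M)$ embeds completely isomorphically into the Schatten class $S_q^N$ with $N=O(d^{1+\delta})$, all constants depending only on $p$, $q$ and $\delta$. Conversely, bounded complete distortion forces $N\ge c\,d^{1+\eta}$, where $c,\eta>0$ depend on $p$, $q$ and the distortion. Thus the critical matrix size is $n$ for $\ell_p^n$ and $OH_n$, it is $n^2$ for $S_p^n$, and it is not attained. The embedding rests on an estimate which needs only two moment conditions on the underlying probability space. The same estimate gives explicit embeddings of polynomial size.
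\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}

In \cite{KS}, S.~Kwapie\'n and C.~Sch\"utt estimated averages of order statistics over the symmetric group and used them to embed Orlicz spaces into $L_1$. R.~Lechner, M.~Passenbrunner and J.~Prochno \cite{LPP} showed that such estimates depend only on one- and two-point probabilities. This allowed them to replace the $n!$ permutations by the $n^2$ affine maps of a finite field, and to bring the dimension of the embedding down to $cn^3$. For normed spaces, other methods reach linear dimension. This is due to \cite{FLM} for $\ell_2^n$, to W.~B.~Johnson and G.~Schechtman \cite{JS} for $\ell_p^n$, $1<p<2$, and to V.~Reis and T.~Rothvoss \cite{RR} for all subspaces of $L_1$.

Much less is known when the coefficients are matrices, that is, for operator spaces. M.~Junge \cite{J1,J2} proved that the operator Hilbert space $OH$ embeds completely isomorphically into a noncommutative $L_1$-space; see also \cite{HM,Xu}. M.~Junge and J.~Parcet \cite{JP1,JP2,JP3} extended this to embeddings of $L_p$ into $L_q$ for all $1\le q<p\le2$. These constructions use free products, the CAR algebra or tensor powers. In finite dimensions the number of factors grows with the dimension, and we are not aware of an earlier polynomial bound for the size of the target matrices, even for $OH_n$. A union bound over a net, as in \cite{FLM,JS}, is not available, because the coefficients may be arbitrarily large matrices. Moment conditions in the spirit of \cite{LPP} do not suffer from this, and they are the starting point of this paper.

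For an operator space $E$, let $c_q(E,N)$ be the infimum of $\|T\|_{cb}\|T^{-1}\|_{cb}$ over all injective linear maps $T$ from $E$ to the Schatten class $S_q^N$ of $N\times N$ matrices. All $L_p$-spaces carry their natural operator space structure \cite{Pi98}. We put
\[
t=\frac12\Big(\frac1q-\frac1p\Big),\qquad p'=\frac{p}{p-1}.
\]
The first theorem shows that a nearly linear size suffices.

\begin{thm}\label{thm:upper}
Let $1\le q<p\le2$. There is $C=C(p,q)$ such that, for every von Neumann algebra $\M$ of finite dimension $d$ and every $0<\delta\le1$,
\[
c_q(L_p(\M),N)\le C\delta^{-2-p'/2}\qquad\text{for some}\quad N\le Cd^{1+\delta}(\log 2d)^C.
\]
\end{thm}

The second shows that the factor $d^\delta$ is necessary.

\begin{thm}\label{thm:lower}
Let $1\le q<p\le2$. There are $c,C>0$, depending only on $p$ and $q$, such that for every von Neumann algebra $\M$ of finite dimension $d$, the inequality $c_q(L_p(\M),N)\le D$ implies
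\[
N\ge cD^{-C}d^{1+\eta},\qquad \eta=\exp(-CD^{1/t}).
\]
\end{thm}

Together they determine which sizes admit uniform embeddings.

\begin{cor}\label{cor}
Let $1\le q<p\le2$, let $\M_n$ have finite dimension $d_n\to\infty$, and let $N_n$ be positive integers. Then
\[
\limsup_{n\to\infty}c_q(L_p(\M_n),N_n)<\infty
\quad\Longleftrightarrow\quad
\liminf_{n\to\infty}\frac{\log N_n}{\log d_n}>1.
\]
\end{cor}

So $\ell_p^n$ and $OH_n$ embed uniformly into $S_q^N$ for $N=\lceil n^{1+\delta}\rceil$, but not for $N=n^{1+o(1)}$. For $S_p^n$ the corresponding sizes are $n^{2+\delta}$ and $n^{2+o(1)}$. In particular, the linear bounds of \cite{FLM,JS} fail for operator spaces even if $\ell_q^N$ is enlarged to $S_q^N$. For instance, Theorem~\ref{thm:lower} shows that an embedding of $OH_n$ into $S_1^{O(n)}$ has complete distortion at least of order $(\log\log n)^{1/4}$. We do not determine the exact dependence of the distortion on $\delta$.

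The embedding in Theorem~\ref{thm:upper} is chosen at random. If a larger exponent is allowed, cubic polynomials over a finite field can play the role of the affine maps in \cite{LPP}.

\begin{thm}\label{thm:explicit}
Let $1\le q<p\le2$ and $\dim\M=d<\infty$. The explicit map described in Subsection~\ref{sub:field} embeds $L_p(\M)$ into $S_q^N$ with $N\le Cd^C$ and complete distortion at most $C$, where $C=C(p,q)$.
\end{thm}

Up to dyadic rounding and a restriction of the ranges of the indices, our embedding is built from maps
\[
x\mapsto\sum_k k^{-1/p}\,\Lambda G_kxH_k\Lambda,\qquad \Lambda=\operatorname{diag}(i^{-1/2-t}),
\]
where $G_k$ and $H_k$ have unimodular entries. Several ingredients come from earlier work. The weights $k^{-1/p}$ are those of G.~Pisier's proof \cite{Pi83} of the theorem of Johnson and Schechtman. The matrix $\Lambda$ is a power of the embezzling state of \cite{vDH}, which O.~Regev and T.~Vidick \cite{RV} used as a finite substitute for a type III algebra. Splitting into diagonal, row and column terms is the basic device of \cite{J2,JP2}. Truncating a dual element by means of a fourth moment is taken from \cite{HM}. Lemma~\ref{lem:states} is a variant of the operator space Grothendieck theorems of \cite{PS,Xu}, proved by the method of \cite{RV}. Theorem~\ref{thm:lower} may be viewed as a finite-dimensional relative of the fact that $OH$ does not embed into the predual of a semifinite algebra \cite{Pi04}.

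Section~\ref{sec:prel} fixes the notation and collects the tools. In Section~\ref{sec:main} we prove a two-sided estimate for every probability measure satisfying two moment conditions. Section~\ref{sec:small} supplies such measures with small support and proves Theorems~\ref{thm:upper} and~\ref{thm:explicit}. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}.

\section{Notation and preliminaries}\label{sec:prel}

We fix $1\le q<p\le2$ and put $\theta=1/q-1/2$, so that
\[
0<2t\le\theta\le1/2,\qquad 2t+1/p=1/q,\qquad 2\theta-4t=2/p-1.
\]
Constants $c,C$, and those implicit in $\lesssim$ and $\simeq$, depend only on $p$ and $q$. Scalars are complex, $\e_{rs}$ are matrix units, and $\|\cdot\|_\gamma$ is the Schatten norm.

We write $\M=\bigoplus_\nu M_{n_\nu}$, so that $d=\sum_\nu n_\nu^2$, and use the ordinary trace $\tr$. Any other faithful trace gives a completely isometric $L_p$-space, by rescaling the summands. An element $x\in M_m\otimes\M$ has components $x_\nu$ and entries $x(\nu,a,b)\in M_m$. Its partial trace is $\Tr x=\sum_{\nu,a}x(\nu,a,a)$. We identify $A\in M_m$ with $A\otimes1$, and define
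\begin{equation}\label{eq:norm}
\|x\|_{(q,p)}=\inf\big\{\|A\|_{1/t}\|w\|_p\|B\|_{1/t}:\ x=AwB,\ A,B\in M_m\big\}.
\end{equation}
This is the norm of $S_q^m[L_p(\M)]$, and completely bounded norms may be computed with $S_q^m$-coefficients \cite[Theorem~1.5 and Lemma~1.7]{Pi98}. Hence $T:L_p(\M)\to S_q^N$ has complete distortion at most $D$ if and only if, after multiplying $T$ by a scalar,
\begin{equation}\label{eq:dist}
D^{-1}\|x\|_{(q,p)}\le\|(\mathrm{id}\otimes T)x\|_q\le\|x\|_{(q,p)},\qquad m\ge1,\ x\in M_m\otimes\M.
\end{equation}
Nothing else about operator spaces is needed. We abbreviate $\mathrm{id}\otimes T$ to $T$. For $p=2$, \eqref{eq:norm} involves only the Hilbert space structure of $L_2(\M)$, which is therefore the space $OH_d$ for every $\M$.

For a finite family $A=(A_i)$ of matrices, put
\[
\|A\|_{R_\gamma}=\Big\|\Big(\sum A_iA_i^*\Big)^{1/2}\Big\|_\gamma,\qquad
\|A\|_{C_\gamma}=\Big\|\Big(\sum A_i^*A_i\Big)^{1/2}\Big\|_\gamma,
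\]
and $\|A\|_2^2=\sum\|A_i\|_2^2$. We use the noncommutative Khintchine inequalities \cite{LP,Pi98}, which hold for any trace.

\begin{thm}[Lust-Piquard, Pisier]
Let $\xi_i$ be independent and centered with $|\xi_i|\le1$, and let $\epsilon_i$ be independent random signs. For $2\le\gamma<\infty$,
\begin{align}
\Big(\E\Big\|\sum\xi_iA_i\Big\|_\gamma^\gamma\Big)^{1/\gamma}&\le C\sqrt\gamma\,\max\{\|A\|_{R_\gamma},\|A\|_{C_\gamma}\},\label{eq:K1}\\
\inf_{A=A'+A''}\big(\|A'\|_{R_q}+\|A''\|_{C_q}\big)&\le C\,\E\Big\|\sum\epsilon_iA_i\Big\|_q.\label{eq:K2}
\end{align}
\end{thm}

An optimal factorization in \eqref{eq:norm} has the following form.

\begin{lemma}\label{lem:balanced}
If $\|x\|_{(q,p)}=1$, then $x=\rho^tw\sigma^t$ with positive $\rho,\sigma\in M_m$ of trace one and
\begin{equation}\label{eq:balanced}
\Tr|w^*|^p=\rho,\qquad\Tr|w|^p=\sigma.
\end{equation}
\end{lemma}

\begin{proof}
By compactness, the infimum is attained with three factors of norm one. Moving unitaries into $w$, we obtain $A=\rho^t$ and $B=\sigma^t$. For Hermitian $H\in M_m$, the function $s\mapsto\|\rho^te^{sH}\|_{1/t}\|e^{-sH}w\|_p$ is minimal at $0$. Both exponents lie in $(1,\infty)$, so it is differentiable, with derivative $\tr(\rho H)-\tr(|w^*|^pH)$ at $0$. This gives the first identity. The second follows in the same way.
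\end{proof}

\begin{lemma}\label{lem:compress}
For contractions $E,F$ and $\gamma\ge1$,
\[
\|EwF^*\|_\gamma^\gamma\le\tfrac12\tr(E|w^*|^\gamma E^*)+\tfrac12\tr(F|w|^\gamma F^*).
\]
Moreover, $A\le n\Tr A$ for every positive $A\in M_m\otimes M_n$.
\end{lemma}

\begin{proof}
By the polar decomposition and H\"older's inequality,
\[
\|EwF^*\|_\gamma^2\le\big\|E|w^*|E^*\big\|_\gamma\,\big\|F|w|F^*\big\|_\gamma.
\]
For $A\ge0$, Jensen's inequality in an eigenbasis of $EAE^*$ gives $\tr(EAE^*)^\gamma\le\tr EA^\gamma E^*$. The first claim follows. For the second, the Cauchy--Schwarz inequality shows that $A$ is at most $n$ times its block diagonal, and each diagonal block is at most $\Tr A$.
\end{proof}

Finally, if $(e_i)$ and $(f_i)$ are two families of mutually orthogonal projections, then $\sum_i\|e_iYf_i\|_\gamma^\gamma\le\|Y\|_\gamma^\gamma$ for $\gamma\ge1$. We refer to this as pinching.

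\section{Proof of the main estimate}\label{sec:main}

In this section and the next, every $n_\nu$ is a power of $2$. This is no restriction, since $\M$ is a corner of such an algebra of dimension at most $4d$. If $p=2$, we take $\M=\C^d$.

\subsection{Preparatory definitions and results}

Fix integers $1\le J_0\le J$ and put
\[
\mathcal A=\{0,\dots,J\},\qquad\mathcal B=\{J_0,\dots,J\},\qquad\ell=|\mathcal B|,\qquad\Delta=(J+1)/\ell.
\]
If $p<2$, let $\mathcal K=\{0,\dots,\kappa_0\}$, where $\kappa_0=2J+\lceil J/(1/p-1/2)\rceil$. If $p=2$, let $\mathcal K=\{J\}$. Let $\pi_\kappa$ be the central projection of $\M$ onto the summands with $n_\nu\le2^\kappa$.

By an \emph{array} we mean a family $z=(z^\kappa)_{\kappa\in\mathcal K}$ of block matrices $z^\kappa=[z^\kappa_{\alpha\beta}]_{\alpha\in\mathcal A,\beta\in\mathcal B}$ with entries in $M_m\otimes\pi_\kappa\M$. We set
\[
|z|_\gamma^\gamma=\sum_\kappa2^\kappa\|z^\kappa\|_\gamma^\gamma,\qquad
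\langle y,z\rangle=\sum_\kappa2^\kappa\tr(y^{\kappa*}z^\kappa).
\]
We also define $[z]\ge0$ by letting $[z]^2$ be the largest of the numbers
\[
\|z^\kappa\|_\infty^2,\qquad
\Big\|\sum_{\kappa,\beta}2^{\kappa-\alpha}\Tr(z^\kappa_{\alpha\beta}z^{\kappa*}_{\alpha\beta})\Big\|_\infty,\qquad
\Big\|\sum_{\kappa,\alpha}2^{\kappa-\beta}\Tr(z^{\kappa*}_{\alpha\beta}z^\kappa_{\alpha\beta})\Big\|_\infty,
\]
taken over all $\kappa$, all $\alpha$ and all $\beta$, respectively.

Let $\Omega$ be the set of all choices of cube roots of unity $g^{\kappa\alpha}_{\nu kra}$ and $h^{\kappa\beta}_{\nu ksb}$, where
\[
n_\nu\le2^\kappa,\qquad k\le2^\kappa,\qquad r\le2^\alpha,\qquad s\le2^\beta,\qquad a,b\le n_\nu.
\]
At each point of $\Omega$, an array $z$ determines a matrix $\Phi(z)$ with entries in $M_m$:
\begin{equation}\label{eq:Phi}
\Phi(z)_{(\alpha,r),(\beta,s)}=2^{-(\alpha+\beta)/2}\sum_{\kappa,\nu,k,a,b}g^{\kappa\alpha}_{\nu kra}\,z^\kappa_{\alpha\beta}(\nu,a,b)\,h^{\kappa\beta}_{\nu ksb}.
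\end{equation}
It has fewer than $2^{J+1}$ rows and columns. For $x\in M_m\otimes\M$ we define
\begin{equation}\label{eq:T}
\Psi(x)=\Phi\big((2^{-\kappa/p-t\alpha-t\beta}\pi_\kappa x)_{\kappa,\alpha,\beta}\big),\qquad
T(x)=\Psi(x)\oplus\Psi(x^*)^*.
\end{equation}
Both maps are the amplifications of the linear maps obtained for $m=1$.

Given a probability measure $\Pro$ on $\Omega$, we write $\|Y\|_{L_\gamma}^\gamma=\E\|Y\|_\gamma^\gamma$ and $\langle Y,Z\rangle=\E\tr Y^*Z$. If $\Pro$ is supported on $R$ points, then $T$ can be regarded as a map into the block diagonal matrices of
\begin{equation}\label{eq:size}
S_q^N,\qquad N=2^{J+2}R.
\end{equation}

\begin{thm}\label{thm:main}
There is $0<c_0<1/2$, depending only on $p$ and $q$, with the following property. Suppose that
\begin{equation}\label{eq:J0}
(J_0+1)^{p'}d\le c_02^{J_0},
\end{equation}
and put $\varepsilon=c_0\Delta^{-1-p'/2}$. Assume that, for all $m$ and all arrays $y,z$,
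\begin{enumerate}[(i)]
\item $|\langle\Phi(y),\Phi(z)\rangle-\langle y,z\rangle|\le\varepsilon|y|_2|z|_2$,
\item $\|\Phi(y)^*\Phi(z)\|_{L_2}\le6\,|y|_2[z]$.
\end{enumerate}
Then, for all $m$ and all $x\in M_m\otimes\M$,
\[
c\Delta^{-2-p'/2}\|x\|_{(q,p)}\le(J+1)^{-1/q}\|Tx\|_{L_q}\le C\|x\|_{(q,p)}.
\]
\end{thm}

We assume (i) and (ii) for the rest of the section.

\begin{lemma}\label{lem:L1}
For all arrays $y,z$, we have $\|\Phi(y)\|_{L_q}\le2|y|_q$ and
\[
\|\Phi(y)^*\Phi(z)\|_{L_1}\le6|y|_1[z].
\]
\end{lemma}

\begin{proof}
Suppose first that $y$ is supported on one pair $(\kappa,\nu)$ and has rank one there. Then $|y|_1=2^{\kappa/2}|y|_2$. Each $k$ in \eqref{eq:Phi} contributes a matrix of the form $G_ky^\kappa_\nu H_k$, so $\rk\Phi(y)\le2^\kappa$. Therefore (i) and (ii) give $\|\Phi(y)\|_{L_1}\le2|y|_1$ and the second claim. The singular value decomposition extends both inequalities to all $y$. Interpolation with $\|\Phi(y)\|_{L_2}\le2|y|_2$ gives the first claim.
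\end{proof}

Let $x=\rho^tw\sigma^t$ be as in Lemma~\ref{lem:balanced}. For $i\in\Z$, let $e_i$ and $f_i$ be the spectral projections of $\rho$ and $\sigma$ for $(2^{i-1},2^i]$. By \eqref{eq:balanced}, $w=\sum_{i,j}e_iwf_j$. Put
\[
\hat\rho=\sum2^ie_i,\qquad\hat\sigma=\sum2^jf_j,\qquad\hat x=\hat\rho^tw\hat\sigma^t.
\]
Then $\tr\hat\rho,\tr\hat\sigma\le2$. Since $T$ is an $M_m$-bimodule map, $\|Tx\|_{L_q}\simeq\|T\hat x\|_{L_q}$.

For $u,v\in\Z$, consider the block columns
\[
E_u=(e_{\alpha-u})_{\alpha\in\mathcal A},\qquad F_v=(f_{\beta-v})_{\beta\in\mathcal B}.
\]
The $E_u$ are partial isometries with orthogonal ranges, and $\sum_uE_u^*E_u\le J+1$. The same holds for the $F_v$.

Next we sort the singular values of $w$. Write $w=\sum_{\lambda\in\Z}w^{\lambda}$, where $w^{\lambda}$ is the part of the singular value decomposition with $p$-th powers of the singular values in $(2^{\lambda-1},2^\lambda]$. Let $\omega^\lambda$ be the partial isometry in the polar decomposition of $w^\lambda$; here $\lambda$ is an index, not a power. The numbers
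\[
\mu_\lambda(u)=\tr\big(E_u|w^{\lambda*}|^pE_u^*\big)+\tr\big(F_u|w^\lambda|^pF_u^*\big)
\]
satisfy
\begin{equation}\label{eq:mass}
\sum_{\lambda,u}\mu_\lambda(u)\le2(J+1).
\end{equation}
Lemma~\ref{lem:compress} gives, for $\gamma\ge1$,
\begin{equation}\label{eq:piece}
\|E_uw^\lambda F_v^*\|_\gamma^\gamma\le2^{\lambda(\gamma/p-1)}\big(\mu_\lambda(u)+\mu_\lambda(v)\big).
\end{equation}
The $w^\lambda$ have orthogonal supports. Hence, for any set $\Gamma\subset\Z$,
\begin{equation}\label{eq:piece2}
\Big\|\sum_{\lambda\in\Gamma}E_uw^\lambda F_v^*\Big\|_2^2\le\sum_{\lambda\in\Gamma}\|E_uw^\lambda\|_2^2\le2\sum_{\lambda\in\Gamma}2^{\lambda(2/p-1)}\mu_\lambda(u).
\end{equation}
By symmetry, the left side is also bounded by the last sum with $\mu_\lambda(v)$ in place of $\mu_\lambda(u)$.

\subsection{The upper estimate}

\begin{proposition}\label{prop:up}
We have $\|\Psi(\hat x)\|_{L_q}\lesssim(J+1)^{1/q}$.
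\end{proposition}

\begin{proof}
By definition, $\Psi(\hat x)=\Phi(z)$ with
\begin{equation}\label{eq:z}
z^\kappa=\sum_{u,v,\lambda}2^{-\kappa/p-t(u+v)}\pi_\kappa E_uw^\lambda F_v^*.
\end{equation}
Split $z=z_0+z_1+z_2$. Here $z_0$ contains the terms with $\min(u,v)>\kappa-\lambda$. Of the other terms, $z_1$ contains those with $u\le v$, and $z_2$ those with $v<u$.

For integers $a,b\ge1$, let $z_{0}^{(a,b)}$ consist of the terms with $u=\kappa-\lambda+a$ and $v=\kappa-\lambda+b$. For fixed $\kappa$, these terms have orthogonal ranges and orthogonal supports. Since $2qt+q/p=1$, the powers of $2^\kappa$ and $2^\lambda$ cancel when we apply \eqref{eq:piece}, and
\begin{align*}
|z_0^{(a,b)}|_q^q&\le2^{-qt(a+b)}\sum_{\kappa,\lambda}\big(\mu_\lambda(\kappa-\lambda+a)+\mu_\lambda(\kappa-\lambda+b)\big)\\
&\le4\cdot2^{-qt(a+b)}(J+1).
\end{align*}
Summing over $a,b$ and using Lemma~\ref{lem:L1}, we get $\|\Phi(z_0)\|_{L_q}\lesssim(J+1)^{1/q}$.

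Let $P=\bigoplus_{\alpha\in\mathcal A}2^{-\alpha}\hat\rho\otimes1_{2^\alpha}$, so that $\tr P\le2(J+1)$. Then $\Phi(z_1)=P^\theta\Phi(\tilde z_1)$, where $\tilde z_1$ arises from $z_1$ by multiplying each term by $2^{\theta u}$. We apply \eqref{eq:piece2}, sum the geometric series over $v\ge u$, and use $2\theta-4t=2/p-1$. This gives
\[
|\tilde z_1|_2^2\lesssim\sum_{\lambda,u}\mu_\lambda(u)\sum_{\kappa\in\mathcal K,\ \kappa\ge\lambda+u}2^{-(2/p-1)(\kappa-\lambda-u)}\lesssim J+1.
\]
Indeed, the inner sum is geometric if $p<2$ and has at most one term if $p=2$. By H\"older's inequality and (i),
\[
\|\Phi(z_1)\|_{L_q}\le(\tr P)^\theta\|\Phi(\tilde z_1)\|_{L_2}\lesssim(J+1)^{\theta+1/2}=(J+1)^{1/q}.
\]
For $z_2$ we argue in the same way, with $\bigoplus_{\beta\in\mathcal B}2^{-\beta}\hat\sigma\otimes1_{2^\beta}$ acting on the right.
\end{proof}

\subsection{Reduction to a scalar product}

Fix $I\subset\mathcal A$, and let $E_u^I$ be $E_u$ with the entries outside $I$ set to zero. The bounds \eqref{eq:piece} and \eqref{eq:piece2} remain true for $E^I_u$. Define arrays $y_u$ and $\zeta_u$ by
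\[
y_u^\kappa=2^{(u-\kappa)/p}\pi_\kappa E_u^IwF_u^*,\qquad
\zeta_u^\kappa=\begin{cases}\pi_\kappa E_u^I\omega^{\kappa-u}F_u^*,&p<2,\\ y_u^\kappa,&p=2,\end{cases}
\]
and put
\[
\Pi(x,I)=\sum_u2^{-u}\langle y_u,\zeta_u\rangle.
\]

\begin{lemma}\label{lem:test}
For all $u$ we have $[\zeta_u]^2\le2$. Moreover, $\sum_u2^{-u}|\zeta_u|_2^2\le4(J+1)$.
\end{lemma}

\begin{proof}
Let $p<2$. Each $\zeta_u^\kappa$ is a contraction, and $\sum_\lambda2^\lambda\omega^\lambda\omega^{\lambda*}\le2|w^*|^p$. With $i=\alpha-u$, \eqref{eq:balanced} yields
\begin{equation}\label{eq:rowtest}
\sum_{\kappa,\beta}2^{\kappa-\alpha}\Tr\big((\zeta_u^\kappa)_{\alpha\beta}(\zeta_u^\kappa)_{\alpha\beta}^*\big)\le2^{1-i}e_i\big(\Tr|w^*|^p\big)e_i=2^{1-i}\rho e_i\le2.
\end{equation}
The column sums are bounded in the same way, using $\sigma$. If $p=2$, then \eqref{eq:rowtest} and its column version follow directly from \eqref{eq:balanced}. In that case $w_\nu w_\nu^*\le\rho$ gives $\|E_uw\|_\infty^2\le2^{J-u}$, so $\zeta_u^J$ is again a contraction. For the last claim, multiply the trace of \eqref{eq:rowtest} by $2^{i}$ and sum over $u$ and $\alpha$.
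\end{proof}

\begin{proposition}\label{prop:pair}
If $c_0$ is small enough, then
\[
|\Pi(x,I)|\le\ell/8+2\varepsilon^{-1}(J+1)^{1-1/q}\|\Psi(\hat x)\|_{L_q}.
\]
\end{proposition}

\begin{proof}
Let $Y_u=\Phi(y_u)$. By \eqref{eq:z}, $2^{-u/q}Y_u$ is the compression of $\Psi(\hat x)$ by the projections $\bigoplus_{\alpha\in I}e_{\alpha-u}\otimes1_{2^\alpha}$ and $\bigoplus_{\beta\in\mathcal B}f_{\beta-u}\otimes1_{2^\beta}$. These are orthogonal for different $u$. The ranks $R_u$ of the first ones satisfy $\sum_u2^{-u}R_u\le2(J+1)$. H\"older's inequality and pinching give
\begin{equation}\label{eq:pinch}
\sum_u2^{-u}\|Y_u\|_{L_1}\le2(J+1)^{1-1/q}\|\Psi(\hat x)\|_{L_q}.
\end{equation}

Let $L$ be a positive integer. If $p<2$, write $y_u=y_u'+y_u''$, where $(y_u'')^\kappa$ contains the $w^\lambda$ with $\lambda>\kappa-u+L$. If $p=2$, put $y'_u=y_u$ and $y_u''=0$. We claim that
\begin{equation}\label{eq:split}
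\sum_u2^{-u}|y_u''|_1\lesssim2^{-L/p'}(J+1),\qquad\sum_u2^{-u}|y_u'|_2^2\lesssim2^L(J+1).
\end{equation}
By \eqref{eq:piece}, a triple $(\kappa,\lambda,u)$ contributes at most $2\cdot2^{-(\lambda+u-\kappa)/p'}\mu_\lambda(u)$ to the first sum. By \eqref{eq:piece2}, it contributes at most $2\cdot2^{(2/p-1)(\lambda+u-\kappa)}\mu_\lambda(u)$ to the second. Summing over $\kappa$ and using \eqref{eq:mass} proves \eqref{eq:split}.

Let $Z_u=\Phi(\zeta_u)$ and $Z_u^\flat=Z_u\mathbf 1_{[0,1/\varepsilon]}(|Z_u|)$. By (ii) and Lemma~\ref{lem:test},
\[
\|Z_u-Z_u^\flat\|_{L_2}\le\varepsilon\|Z_u^*Z_u\|_{L_2}\lesssim\varepsilon|\zeta_u|_2.
\]
Now we write
\begin{align*}
\langle y_u,\zeta_u\rangle={}&\langle Y_u,Z_u^\flat\rangle+\big(\langle y_u',\zeta_u\rangle-\langle\Phi(y_u'),Z_u\rangle\big)+\langle\Phi(y_u'),Z_u-Z_u^\flat\rangle\\
&+\langle y_u'',\zeta_u\rangle-\langle\Phi(y_u''),Z_u^\flat\rangle.
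\end{align*}
In absolute value, the first term is at most $\varepsilon^{-1}\|Y_u\|_{L_1}$. By (i), the second and third are $\lesssim\varepsilon|y_u'|_2|\zeta_u|_2$. The fourth is at most $|y_u''|_1$. The fifth is at most $\|\Phi(y_u'')^*Z_u\|_{L_1}\lesssim|y_u''|_1$ by Lemma~\ref{lem:L1}; it is important that this bound does not involve $\varepsilon$. By \eqref{eq:split}, Lemma~\ref{lem:test} and the Cauchy--Schwarz inequality,
\[
|\Pi(x,I)|\le\varepsilon^{-1}\sum_u2^{-u}\|Y_u\|_{L_1}+C\ell\Delta\big(\varepsilon2^{L/2}+2^{-L/p'}\big).
\]
Take the least $L$ with $C\Delta2^{-L/p'}\le1/16$. Then $2^{L/2}\lesssim\Delta^{p'/2}$, and so $C\Delta\varepsilon2^{L/2}\le1/16$ for small $c_0$. It remains to insert \eqref{eq:pinch}.
\end{proof}

\subsection{Conclusion}

The next proposition shows that the chosen ranges of $\alpha$, $\beta$ and $\kappa$ capture most of $w$, however large $m$ is. We use the factorization $x^*=\sigma^tw^*\rho^t$.

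\begin{proposition}\label{prop:large}
If $c_0$ is small enough, then the number $\Pi=\Pi(x,\mathcal A)+\overline{\Pi(x^*,\mathcal A\setminus\mathcal B)}$ satisfies $|\Pi|\ge\ell/2$.
\end{proposition}

\begin{proof}
Let $U_{ij}$ be the set of all $u$ with $u+\min(i,j)\ge0$ and $u+\max(i,j)\in\mathcal B$. Equivalently, $(u+i,u+j)$ lies in the disjoint union of $\mathcal A\times\mathcal B$ and $\mathcal B\times(\mathcal A\setminus\mathcal B)$. We have $|U_{ij}|\le\ell$, with equality if $|i-j|\le J_0$. Put $\sigma_j=\tr\sigma f_j$, so that $\rk f_j\le2^{1-j}\sigma_j$.

If $p=2$, then $\Pi=\sum_{i,j}|U_{ij}|\,\|e_iwf_j\|_2^2$. Since $\|e_iw_\nu\|_\infty^2\le2^i$, we have $\|e_iwf_j\|_2^2\le2d\,2^{i-j}\sigma_j$. Together with the symmetric bound, this gives $\Pi\ge\ell(1-4d2^{-J_0})\ge\ell/2$.

Now let $p<2$. Then
\[
\Pi=\sum_{\nu,\lambda,i,j}\chi(\nu,\lambda,i,j)\,2^{\lambda/p'}\tr\big((e_iw_\nu f_j)^*e_i\omega^\lambda_\nu f_j\big),
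\]
where $\chi\le\ell$ counts the $u\in U_{ij}$ with $\log_2n_\nu\le u+\lambda\le\kappa_0$. If $\chi$ were always $\ell$, the sum would be
\[
\ell\sum_\lambda2^{\lambda/p'}\|w^\lambda\|_1\ge\ell\|w\|_p^p=\ell.
\]
It therefore suffices to prove that
\begin{equation}\label{eq:bad}
\sum_{\chi<\ell}\|e_iw_\nu f_j\|_p\,2^{\lambda/p'}\|e_i\omega^\lambda_\nu f_j\|_{p'}\lesssim(J_0+1)(d2^{-J_0})^{1/p'},
\end{equation}
because the right side is at most $c_0^{1/p'}$ by \eqref{eq:J0}. By symmetry, we consider only $k=j-i\ge0$.

Lemma~\ref{lem:compress} gives $2^{\lambda-1}\omega_\nu^\lambda\omega_\nu^{\lambda*}\le|w_\nu^*|^p\le n_\nu\rho$. Thus $e_i\omega_\nu^\lambda f_j$ has operator norm at most $\min\{1,(2n_\nu2^{i-\lambda})^{1/2}\}$. Its rank is at most $n_\nu\rk f_j$. Hence
\[
2^{\lambda/p'}\|e_i\omega_\nu^\lambda f_j\|_{p'}\lesssim(n_\nu^2\sigma_j)^{1/p'}\,2^{-k/p'}\psi(2^{\lambda-i}/n_\nu),
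\]
where $\psi(s)=s^{1/p'}\min\{1,s^{-1/2}\}$. For fixed $\nu,i,j$, we claim that
\[
\sum_{\lambda:\ \chi<\ell}2^{-k/p'}\psi(2^{\lambda-i}/n_\nu)\lesssim2^{-\max(k,J_0)/p'}.
\]
If $k>J_0$, this holds because $0<1/p'<1/2$, so that $\psi$ is summable along dyadic sequences. If $k\le J_0$, then $u+\lambda$ runs through $[\lambda-j+J_0,\lambda-j+J]$. So $\chi<\ell$ forces the argument of $\psi$ to be smaller than $2^{k-J_0}$ or, as $n_\nu\le2^J$, larger than $2^{\kappa_0-2J}$. Both ranges contribute $\lesssim2^{-J_0/p'}$, the second by the choice of $\kappa_0$.

For fixed $k$, H\"older's inequality and pinching give
\[
\sum_{\nu,j}\|e_{j-k}w_\nu f_j\|_p(n_\nu^2\sigma_j)^{1/p'}\le d^{1/p'}.
\]
Summing over $k\ge0$ proves \eqref{eq:bad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\|x\|_{(q,p)}=1$. The upper estimate is Proposition~\ref{prop:up}, applied to $x$ and $x^*$. Proposition~\ref{prop:large} and two applications of Proposition~\ref{prop:pair} give
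\[
\ell/2\le\ell/4+4\varepsilon^{-1}(J+1)^{1-1/q}\|T\hat x\|_{L_q}.
\]
Hence $(J+1)^{-1/q}\|T\hat x\|_{L_q}\ge\varepsilon/(16\Delta)$, which is the lower estimate.
\end{proof}

\section{Small probability spaces}\label{sec:small}

Let $J_0$ be the least positive integer satisfying \eqref{eq:J0}. For $0<\delta\le1$, put $\ell=\lceil\delta J_0\rceil$ and $J=J_0+\ell-1$. Then
\begin{equation}\label{eq:param}
d\le2^{J_0},\qquad2^J\le Cd^{1+\delta}(\log2d)^C,\qquad\Delta\le\min\{2/\delta,J+1\}.
\end{equation}

\subsection{Cubic polynomials over a finite field}\label{sub:field}

\begin{proposition}\label{prop:four}
Suppose that, under $\Pro$, the families $g$ and $h$ are independent of each other, and that each consists of $4$-wise independent, uniformly distributed cube roots of unity. Then conditions (i) and (ii) of Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
The products $gh$ in one entry of \eqref{eq:Phi} are orthonormal. So (i) holds with no error.

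The entry of $\Phi(y)^*\Phi(z)$ at $((\beta,s),(\beta',s'))$ equals
\begin{equation}\label{eq:prod}
\sum2^{-\alpha-(\beta+\beta')/2}\,\overline{g^{\kappa\alpha}_{\nu kra}}\,g^{\kappa'\alpha}_{\nu'k'ra'}\,\overline{h^{\kappa\beta}_{\nu ksb}}\,h^{\kappa'\beta'}_{\nu'k's'b'}\,W,
\end{equation}
where $W=y^\kappa_{\alpha\beta}(\nu,a,b)^*z^{\kappa'}_{\alpha\beta'}(\nu',a',b')$ and the sum runs over all other indices. Split the matrix as $\Theta+\Theta_1+\Theta_2+\Theta_3$. In $\Theta$, the two factors $g$ have the same indices and so do the two factors $h$. In $\Theta_1$ this holds only for $g$, in $\Theta_2$ only for $h$, and in $\Theta_3$ for neither. The products $\bar g_eg_{e'}$, over ordered pairs of distinct multi-indices, are orthonormal, and likewise for $h$.

The matrix $\Theta$ is deterministic and diagonal. The inequality $\|\sum A_i^*B_i\|_2^2\le\|\sum B_i^*B_i\|_\infty\sum\|A_i\|_2^2$ gives
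\begin{equation}\label{eq:Th}
\|\Theta\|_2^2=\sum_\beta2^{-\beta}\Big\|\sum_{\kappa,\alpha}2^\kappa\Tr(y^{\kappa*}_{\alpha\beta}z^\kappa_{\alpha\beta})\Big\|_2^2\le|y|_2^2[z]^2.
\end{equation}
In $\Theta_1$, summation over $\alpha,r,a$ produces the entries of $y^{\kappa*}z^\kappa$. Hence
\begin{equation}\label{eq:Th1}
\E\|\Theta_1\|_2^2\le\sum_\kappa2^\kappa\|y^{\kappa*}z^\kappa\|_2^2\le|y|_2^2[z]^2.
\end{equation}
For $\Theta_3$, orthogonality gives
\begin{equation}\label{eq:Th3}
\E\|\Theta_3\|_2^2\le\sum2^{\kappa+\kappa'-\alpha}\|W\|_2^2\le|y|_2^2[z]^2.
\end{equation}
Here the sum is over the indices on which $W$ depends. The last step follows by summing first over the primed indices and using the row sums in the definition of $[z]$.

In $\Theta_2$ we have $(\beta,\kappa,\nu,b)=(\beta',\kappa',\nu',b')$, and
\[
\E\|\Theta_2\|_2^2\le\sum_{\alpha,\beta,\kappa,\nu,a,a'}2^{\kappa-\alpha-\beta}\Big\|\sum_bW\Big\|_2^2.
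\]
Since $b$ takes $n_\nu\le2^\kappa$ values, this is at most the middle sum in \eqref{eq:Th3}. Thus (ii) holds with constant $4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Take $\delta=1$. Each of the families $g,h$ has at most $2^{CJ}$ members. Label them by distinct elements $e$ of a field $\mathbb F$ of characteristic $3$ with $|\mathbb F|\le2^{CJ}$, and let $\varphi$ be a nontrivial additive character of $\mathbb F$. For each pair $Q_1,Q_2$ of polynomials over $\mathbb F$ of degree at most $3$, put
\[
g_e=\varphi(Q_1(e)),\qquad h_e=\varphi(Q_2(e)).
\]
The embedding is the direct sum of the $|\mathbb F|^8$ resulting maps \eqref{eq:T}. By Lagrange interpolation, the uniform measure on the pairs satisfies the hypothesis of Proposition~\ref{prop:four}. Theorem~\ref{thm:main}, \eqref{eq:size} and \eqref{eq:param} complete the proof.
\end{proof}

\subsection{A probability space of polylogarithmic size}

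We now show that a single random point of $\Omega$ satisfies the required upper bounds up to a power of $J$. Averaging over a few points then removes the loss. We iterate Khintchine's inequality as in \cite{HP}. The resulting bound is a form of the norm estimate for graph matrices \cite{AMP,BLNH}.

\begin{lemma}\label{lem:graph}
Let $V$ be a finite set of indices, where $v\in V$ takes $m_v$ values. Let $U,U',V_1,\dots,V_f$, with $f\le4$, be subsets with union $V$. Consider
\[
X=\sum_\phi\xi^1_{\phi|V_1}\cdots\xi^f_{\phi|V_f}\,\e_{\phi|U,\phi|U'},
\]
where $\phi$ runs over all assignments of values to the indices, and all the variables $\xi^i_e$ are independent uniform cube roots of unity. For $I\subset\{1,\dots,f\}$, put
\[
S_I=\Big(U\cup\bigcup_{i\in I}V_i\Big)\cap\Big(U'\cup\bigcup_{i\notin I}V_i\Big).
\]
Then, with $\gamma=4+\log\prod_vm_v$,
\[
(\E\|X\|_\infty^4)^{1/4}\le C\gamma^{2}\max_I\prod_{v\notin S_I}m_v^{1/2}.
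\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:K1} in $S_\gamma$ to each family in turn. The $i$-th application adds $\phi|V_i$ either to the row index or to the column index. Let $I$ be the set of $i$ for which it is added to the row index. After deleting zero rows and columns, the final matrix is the tensor product of an identity matrix for each $v\in S_I$ and a row or column of ones for each $v\notin S_I$. Its operator norm is $\prod_{v\notin S_I}m_v^{1/2}$, and its rank is at most $\exp\gamma$.
\end{proof}

We also need decoupling. Let the $\xi_e$ be independent and centered, and let $\xi'$ be an independent copy of $\xi$. For coefficients in any normed space,
\begin{equation}\label{eq:dec}
\E\Big\|\sum_{e\ne e'}\bar\xi_e\xi_{e'}A_{ee'}\Big\|^4\le4^4\,\E\Big\|\sum_{e,e'}\bar\xi_e\xi'_{e'}A_{ee'}\Big\|^4.
\end{equation}
Indeed, the left sum is four times the average, over all sets $I$, of the sum over $I\times I^c$. Each such sum is distributed as a conditional expectation of the right sum.

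\begin{proposition}\label{prop:sample}
There is a probability measure on $\Omega$, supported on at most $CJ^C$ points, which satisfies conditions (i) and (ii) of Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
Give $\Omega$ the uniform measure. The entries of $\Phi(z)$, $\Theta_1$, $\Theta_2$ and $\Theta_3$ are obtained by applying random scalar matrices $X_0$, $X_1$, $X_2$ and $X_3$ to vectors with coordinates in the Hilbert space $S_2^m$. The coordinates are the entries of $2^{\kappa/2}z^\kappa$ for $X_0$, the entries of $2^{\kappa/2}y^{\kappa*}z^\kappa$ for $X_1$, and the matrices $2^{(\kappa+\kappa'-\alpha)/2}W$ for $X_2$ and $X_3$. The $X_i$ do not depend on $m$, $y$ or $z$, and they have at most $2^{CJ}$ rows and columns. The orthogonality computations in Proposition~\ref{prop:four} apply to arbitrary coordinates. They show that
\[
\E X_0^*X_0=1,\qquad\E X_i^*X_i\le1\quad(i=1,2,3).
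\]

We claim that $\E\|X_i\|_\infty^4\le CJ^C$. Fix $\alpha,\beta,\beta',\kappa,\kappa'$ and the sizes $n=n_\nu$, $n'=n_{\nu'}$. There are at most $CJ^7$ choices, so it suffices to bound the corresponding parts of the $X_i$. Let $d_1\le d$ be the number of triples $(\nu,a,b)$ with $n_\nu=n$, and define $d_1'$ similarly. We apply \eqref{eq:dec} to $g$ and to $h$ wherever two distinct factors occur. Each part then becomes a multiple of a matrix as in Lemma~\ref{lem:graph}, with $\gamma\le CJ$. Write $m(S)=\prod_{v\in S}m_v$.

For $X_0$, the multiple is $2^{-(\alpha+\beta+\kappa)/2}$, and
\[
U=\{r,s\},\quad U'=\{\nu,a,b\},\quad V_1=\{\nu,k,r,a\},\quad V_2=\{\nu,k,s,b\}.
\]
The resulting bound is $CJ^2\max_I(d_1/m(S_I))^{1/2}$. If $2\notin I$, then $s\in S_I$ and $m(S_I)\ge2^\beta\ge d$. If $2\in I$, then $S_I$ contains $\nu$ and $b$. It also contains $a$ if $1\in I$, and $k$ if $1\notin I$. Since $2^\kappa\ge n$, we always have $m(S_I)\ge d_1$.

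For $X_3$, the multiple is $2^{-(\alpha+\beta+\beta'+\kappa+\kappa')/2}$. We have $U=\{s,s'\}$ and $U'=\{\nu,a,b,\nu',a',b'\}$. The four sets are $V_1,V_2$ and their primed versions, with $r$ in common. The preceding argument did not use $r$, so it applies separately to the primed and unprimed indices. It gives $m(S_I)\ge d_1d_1'$, and the bound is again $CJ^2$.

For $X_1$, the multiple is $2^{-(\beta+\beta'+\kappa)/2}$. We have $U=\{s,s'\}$ and $U'=\{\nu,b,b'\}$, and the two sets are $\{\nu,k,s,b\}$ and $\{\nu,k,s',b'\}$. Either $S_I$ contains $s$ or $s'$, or it contains $U'$. So $m(S_I)\ge d_1$, and the bound is $CJ^2$.

For $X_2$, the multiple is $2^{-\alpha/2-\beta-\kappa}$ and $V=\{s,r,k,\nu,a,a',b\}$. The trivial estimate $m(S_I)\ge1$ gives the bound $CJ^2(d_1n2^{-\beta-\kappa})^{1/2}\le CJ^2$. This proves the claim.

Now take $R$ independent points of $\Omega$, and let $X_{i,j}$ be the value of $X_i$ at the $j$-th point. Symmetrization and \eqref{eq:K1} with $\gamma\simeq J$ give
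\[
\E\Big\|\frac1R\sum_{j=1}^RX_{i,j}^*X_{i,j}-\E X_i^*X_i\Big\|_\infty
\le\frac{C\sqrt J}{R}\,\E\Big(\sum_j\|X_{i,j}\|_\infty^4\Big)^{1/2}\le\frac{CJ^C}{\sqrt R}.
\]
Hence, for some $R\le CJ^C\varepsilon^{-2}$, there is a choice of points for which all four norms are at most $\varepsilon$. These bounds persist after tensoring with $S_2^m$. The empirical measure therefore satisfies (i). By \eqref{eq:Th} and the last inequalities in \eqref{eq:Th1} and \eqref{eq:Th3}, it satisfies (ii) with constant $1+3\sqrt2<6$. Finally, $\varepsilon^{-1}\le CJ^C$ by \eqref{eq:param}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Theorem~\ref{thm:main} to the measure from Proposition~\ref{prop:sample}, and use \eqref{eq:dist}, \eqref{eq:size} and \eqref{eq:param}.
\end{proof}

\section{A lower bound for the matrix size}\label{sec:lower}

In this section $\M$ is an arbitrary algebra of dimension $d$, and $T:L_p(\M)\to S_q^N$ is any map satisfying \eqref{eq:dist}. We equip $\M$ with the tracial state $\tau(x)=\sum_\nu(n_\nu/d)\tr x_\nu$. Multiplying the matrix units of $M_{n_\nu}$ by $(d/n_\nu)^{1/2}$ gives an orthonormal basis $b_1,\dots,b_d$ of $L_2(\tau)$ with
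\[
\sum_jb_j^*b_j=\sum_jb_jb_j^*=d\cdot1.
\]
Put $A=(A_j)_{j\le d}$, where $A_j=d^{-1/2}Tb_j$.

We shall attach two density matrices to $A$. Their eigenvalue distributions, on a logarithmic scale, must overlap after every shift up to $\log d$. Hilbert's inequality shows that this requires more room than $(1+o(1))\log d$.

\subsection{Two test elements}

The first test uses the upper estimate in \eqref{eq:dist}.

\begin{lemma}\label{lem:states}
There is $C_1=C_1(p,q)\ge2$ such that, for every integer $J\ge1$, there are $\rho,\sigma\in M_N$ with $\rho,\sigma\ge1/(C_1N)$, $\tr\rho,\tr\sigma\le1$, and the following property. For each integer $|k|\le J$, one can write $A=A'+A''$ with
\[
\|\rho^{-\theta}A'\|_2\le C2^{k(t-\theta)},\qquad\|A''\sigma^{-\theta}\|_2\le C2^{kt}.
\]
\end{lemma}

\begin{proof}
The set $\mathcal D=\{X\in M_N:X\ge N^{-2\theta},\ \tr X^{1/(2\theta)}\le C_1\}$ is compact and convex. On $\mathcal D^2$, define
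\[
K_k(X,Y)=\inf_{A=A'+A''}\Big(2^{2k(\theta-t)}\|X^{-1/2}A'\|_2^2+2^{-2kt}\|A''Y^{-1/2}\|_2^2\Big).
\]
This is the quadratic form, evaluated at $A$, of the inverse of the positive operator $Z\mapsto2^{2k(t-\theta)}XZ+2^{2kt}ZY$. So $K_k$ is convex and continuous. We need a pair $(X,Y)$ with $K_k(X,Y)\le C$ for all $|k|\le J$; then $\rho=X^{1/(2\theta)}/C_1$ and $\sigma=Y^{1/(2\theta)}/C_1$ are as required. By the minimax theorem, it suffices to find, for each probability vector $(m_k)_{|k|\le J}$, a pair with $\sum_km_kK_k(X,Y)\le C$.

Let $B=2J+1$. Consider rows $r$ divided into levels $0\le\alpha\le4J$ of sizes $2^\alpha$, and columns $s$ divided into levels $J\le\beta\le3J$ of sizes $2^\beta$. Let $P=\bigoplus2^{-\alpha}1_{2^\alpha}$ and $Q=\bigoplus2^{-\beta}1_{2^\beta}$, so that $\tr P\le2B$ and $\tr Q=B$. With independent signs $\epsilon_{rsj}$, define $w$ by
\[
w_{rs}=m_{k}^{1/2}\,2^{-\alpha/2-\beta/p}\,d^{-1/2}\sum_j\epsilon_{rsj}b_j,\qquad k=\alpha-\beta,
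\]
where $m_k=0$ for $|k|>J$. Then $\E w^*w=Q^{2/p}$, and concavity gives $\E\|w\|_p^p\le B$. Therefore $x=P^twQ^t$, padded with zeros to a square matrix, satisfies $\E\|Tx\|_q\le(2B)^{1/q}$. Moreover,
\[
Tx=\sum_{r,s,j}\epsilon_{rsj}\,a_{\beta k}\,\e_{rs}\otimes A_j,\qquad a_{\beta k}=m_k^{1/2}2^{-\beta(1/2+1/q)-k(1/2+t)}.
\]

By \eqref{eq:K2}, the family of coefficients is the sum of a family of $R_q$-norm at most $CB^{1/q}$ and a family of $C_q$-norm at most $CB^{1/q}$. We average this decomposition over two groups of isometries of both norms which fix the original family. The first consists of the maps $(Z_{rsj})\mapsto(\eta_r\eta_s'\,\eta Z_{rsj}\eta')$, where $\eta,\eta'$ are diagonal sign matrices. The second permutes rows and columns within their levels, simultaneously in the indices and in the matrices. The two families then take the form
\[
a_{\beta k}\e_{rs}\otimes A'_{\beta kj},\qquad a_{\beta k}\e_{rs}\otimes A''_{\beta kj},\qquad A'_{\beta kj}+A''_{\beta kj}=A_j.
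\]
Their square functions are block diagonal. Since
\[
2^{\alpha/q+\beta/2}a_{\beta k}=m_k^{1/2}2^{k(\theta-t)},\qquad2^{\beta/q+\alpha/2}a_{\beta k}=m_k^{1/2}2^{-kt},
\]
the two bounds read
\begin{align*}
\sum_\alpha\big\|(m_k^{1/2}2^{k(\theta-t)}A'_{\alpha-k,k,j})_{k,j}\big\|_{R_q}^q&\le CB,\\
\sum_\beta\big\|(m_k^{1/2}2^{-kt}A''_{\beta kj})_{k,j}\big\|_{C_q}^q&\le CB.
\end{align*}
Here terms with $\alpha-k\notin[J,3J]$ are zero.

Let $A'_{kj}$ and $A''_{kj}$ be the averages over $\beta$, so that $A'_{kj}+A''_{kj}=A_j$. Each sum above has at most $2B$ terms. The triangle inequality and H\"older's inequality therefore show that
\[
G=\sum_{k,j}m_k2^{2k(\theta-t)}A'_{kj}(A'_{kj})^*,\qquad
H=\sum_{k,j}m_k2^{-2kt}(A''_{kj})^*A''_{kj}
\]
satisfy $\tr G^{q/2},\tr H^{q/2}\le C$, with $C$ independent of $J$. Put $X=(G^{q/2}+1/N)^{2\theta}$ and $Y=(H^{q/2}+1/N)^{2\theta}$. These belong to $\mathcal D$ if $C_1\ge C+1$. Since $1-q\theta=q/2$,
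\[
\sum_km_kK_k(X,Y)\le\tr X^{-1}G+\tr Y^{-1}H\le\tr G^{q/2}+\tr H^{q/2}\le2C.\qedhere
\]
\end{proof}

The second test will be combined with the lower estimate in \eqref{eq:dist}.

\begin{lemma}\label{lem:column}
For $1\le n\le d$, there are orthonormal random variables $(\xi_{ij})_{i\le n,j\le d}$ such that $x=d^{-1/2}\sum_{i,j}\xi_{ij}\,\e_{i1}\otimes b_j\in M_n\otimes\M$ satisfies
\[
\E\|x\|_{(q,p)}\ge cn^{1/2+t}.
\]
\end{lemma}

\begin{proof}
Take $\xi_{ij}=\epsilon_i\epsilon_j'\omega^{ij}$, with independent signs and a primitive $d$-th root of unity $\omega$. The $n$ entries of the column $x$ are orthonormal in $L_2(\tau)$. Hence $\|Px\|_2^2=\rk P$ for every projection $P\in M_n$.

Given the $\epsilon_i$, we have $x=\sum_j\epsilon_j'v_j\otimes b_j$ with columns $v_j$ of length $(n/d)^{1/2}$. The $C_4$-norm of $(v_j\otimes b_j)$ is $\sqrt n$. The fourth power of its $R_4$-norm is
\[
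\sum_{j,j'}|\langle v_j,v_{j'}\rangle|^2\,\tau(b_jb_j^*b_{j'}b_{j'}^*)\le(n/d)^2d^2=n^2.
\]
By \eqref{eq:K1}, $\|x\|_4\le C\sqrt n$ with probability at least $1/2$. On this event, H\"older's inequality gives $\|Px\|_p\ge c\sqrt n$ for all $P$ of rank at least $n/2$.

Suppose that $x=B_1wB_2$ with $\|B_1\|_{1/t}=\|B_2\|_{1/t}=1$. Some projection $P$ of rank at least $n/2$ satisfies $\|PB_1\|_\infty\le(2/n)^t$. Thus $\|w\|_p\ge(n/2)^t\|Px\|_p$, and the lemma follows.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:states} with $J=\lceil\log_2(C_1N)\rceil$. For $0\le\alpha\le J$, let $e_\alpha$ and $f_\alpha$ be the spectral projections of $\rho$ and $\sigma$ for $(2^{-\alpha-1},2^{-\alpha}]$. Each family sums to the identity. Put
\[
\rho_\alpha=\tr\rho e_\alpha,\qquad\sigma_\beta=\tr\sigma f_\beta,\qquad
\varpi_k=\sum_{\beta-\alpha=k}\sqrt{\rho_\alpha\sigma_\beta}\le1.
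\]
For $\beta-\alpha=k$ we have $2^{\theta\beta}=2^{\theta k}2^{\theta\alpha}$. The decomposition in Lemma~\ref{lem:states} therefore gives
\begin{equation}\label{eq:diag}
\sum_{\beta-\alpha=k}2^{2\theta\beta}\|e_\alpha Af_\beta\|_2^2\le C2^{2kt},\qquad|k|\le J.
\end{equation}

Let $l_0=\lfloor\log_2d\rfloor$ and $0\le l\le l_0$. Take $x$ from Lemma~\ref{lem:column} with $n=2^l$, and put $Y_{\alpha\beta}=(1\otimes e_\alpha)(Tx)(1\otimes f_\beta)$. Then
\[
\E\|Y_{\alpha\beta}\|_2^2=2^l\|e_\alpha Af_\beta\|_2^2,\qquad
\rk Y_{\alpha\beta}\le2\min\{2^{l+\alpha}\rho_\alpha,2^\beta\sigma_\beta\}.
\]
The blocks with $\beta-\alpha=k$ have orthogonal ranges and supports. Using $\|Y\|_q\le(\rk Y)^\theta\|Y\|_2$, H\"older's inequality and \eqref{eq:diag}, we obtain
\[
\E\Big\|\sum_{\beta-\alpha=k}Y_{\alpha\beta}\Big\|_q\le C2^{l/2+kt}\,\Sigma_k^\theta,\qquad
\Sigma_k=\sum_{\beta-\alpha=k}\min\{2^{l-k}\rho_\alpha,\sigma_\beta\}.
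\]
On the other hand, $\E\|Tx\|_q\ge c2^{l/2+lt}/D$. Thus $c/D\le\sum_k2^{t(k-l)}\Sigma_k^\theta$.

We have $\Sigma_k\le\min\{1,2^{l-k}\}$ and $\Sigma_k\le2^{(l-k)/2}\varpi_k$. Use the first bound with exponent $\theta-t$ and the second with exponent $t$. Since $\theta\ge2t$, this gives
\[
2^{t(k-l)}\Sigma_k^\theta\le2^{-t|k-l|/2}\varpi_k^t.
\]
By Jensen's inequality,
\begin{equation}\label{eq:overlap}
\sum_{|k|\le J}2^{-t|k-l|/2}\varpi_k\ge cD^{-1/t},\qquad0\le l\le l_0.
\end{equation}

Hilbert's inequality gives
\[
\sum_{|k|\le J}\frac{\varpi_k}{J-k+1}=\sum_{\alpha,\beta}\frac{\sqrt{\rho_\alpha\sigma_\beta}}{\alpha+(J-\beta)+1}\le\pi.
\]
Divide \eqref{eq:overlap} by $|J-l|+1$ and sum over $l$. As $J-k+1\le(|J-l|+1)(|k-l|+1)$, we get
\begin{equation}\label{eq:final}
\sum_{l=0}^{l_0}\frac1{|J-l|+1}\le CD^{1/t}=:\log\frac1\eta.
\end{equation}

If $J\ge l_0$, the left side of \eqref{eq:final} is at least $\log\frac{J+2}{J-l_0+1}$. Hence $J-l_0+1\ge\eta\log_2d$, and $2^J\ge d^{1+\eta}/4$. If $J<l_0$, the left side is at least $\log(l_0+2)$, so $d^\eta\le2$. In this case \eqref{eq:overlap} with $l=l_0$ gives $2^{l_0-J}\le CD^{2/t^2}$. In both cases $2^J\ge cD^{-2/t^2}d^{1+\eta}$. Since $2^J\le2C_1N$, the theorem follows.
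\end{proof}

\end{document}
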